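\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\cost}{\mathrm{Cost}}
\newcommand{\thr}{\mathit{Threshold}}

\title{The Whittle Index for time-varying holding costs:\\ a busy-period approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many queues, a job becomes more expensive to hold as it gets older. For Poisson arrivals and exponential job sizes, Li, Gurushankar, Harchol-Balter and Scheller-Wolf modeled each job class as one arm of a restless bandit. Their main theorem says that the discounted arm is indexable, with Whittle Index $\mu\,\mathbf{E}[c(x+X)]$ at age $x>0$. Here $\mu$ is the service rate, $c$ is the holding cost, and $X$ is a specific exponential random variable. Their proof computes the value function of a threshold policy and verifies a Hamilton--Jacobi--Bellman equation.

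This paper gives a short, self-contained proof of the same theorem that computes no value function. We count the jobs above a given age, and observe that each increase in this count lasts at least one M/M/1 busy period, whatever the policy. One integration by parts then gives threshold optimality, indexability and the index together. The only assumptions on $c$ are that it is non-decreasing and that $\mathbf{E}[c(X)]$ is finite.
\end{abstract}

\section{Introduction}

In the Time-Varying Holding Cost (TVHC) problem, several classes of jobs share a server. Each job pays at a rate that is a non-decreasing function of its \emph{age}, the time since it arrived. Van Mieghem~\cite{vm} proposed the generalized $c\mu$ rule for this problem and proved it asymptotically optimal in heavy traffic. That rule ranks jobs by what they cost now, so it cannot anticipate an approaching deadline.

Li, Gurushankar, Harchol-Balter and Scheller-Wolf~\cite{li} derived a rule that does look ahead, assuming Poisson arrivals and exponential job sizes. We first recall their theorem and the work around it, and then describe our proof.

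\subsection{The Whittle Index for the TVHC problem}

In~\cite{li}, each class is an arm of a restless bandit, and the state of the arm is the age of the oldest job in the class. Consider a class with arrival rate $\lambda$, service rate $\mu$ and holding cost $c$, and let $\alpha>0$ be the discount rate. Let $B$ be the length of an M/M/1 busy period with rates $\lambda$ and $\mu$, and put
\begin{equation}\label{eq:beta}
\gamma:=\E{e^{-\alpha B}},\qquad \beta:=\frac{\alpha}{1-\gamma},\qquad X\sim\Exp(\beta).
\end{equation}
The main theorem of~\cite{li} (Theorem~2 there, where $\gamma$ is written $\gamma_1$) states that the arm is indexable in the sense of Whittle~\cite{whittle}, and that its index at age $x>0$ is
\begin{equation}\label{eq:index}
W(x,\alpha)=\mu\,\E{c(x+X)}.
\end{equation}

The formula is much simpler than its proof. The authors compute the cost of a threshold policy and differentiate it in the threshold. They reduce the result to~\eqref{eq:index} through seven lemmas, which include solving a differential equation. They then compute the value function on each side of the threshold, solving a second differential equation, and check the Hamilton--Jacobi--Bellman inequalities. Two extreme cases are checked separately.

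\subsection{Prior work on the index and related ideas}

The closest later work is the LookAhead paper~\cite{look}, by the same authors. It studies the long-run average cost of two classes, one of which has a constant holding cost. Its Section~3 absorbs the constant cost into the other class by work conservation, and shows that jobs past a threshold age see an M/M/1 busy period. Both ideas have counterparts below. That section, however, compares threshold policies only with one another, so it does not give the theorem above. For its wider result, on all non-decreasing index policies, \cite{look} returns to the bandit and uses lemmas from~\cite{li}. Aalto derives a Whittle Index for the setting without arrivals in~\cite{aalto24}, and studies a multi-server queue with arrivals in~\cite{aalto26}.\footnote{Our statement numbers and our comparison of proofs refer to the April 2025 arXiv version of~\cite{li}. We have not examined the proofs in its journal version or in~\cite{aalto26}.}

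Our tools are classical. Matching each upward step of a queue with the downward step that undoes it is the preemptive last-come-first-served decomposition; see Shalmon~\cite{shalmon}. Exchanging discounted holding costs for payments at completions appears in Harrison~\cite{harrison}. Writing a cost as a combination of quantities that one policy optimizes simultaneously is the method of conservation laws~\cite{bnm}, which Ni\~no-Mora has developed for restless bandits; see~\cite{nm}. We use these ideas, but no theorem from these papers.

\subsection{Our approach and contributions}

Observe the arm at an independent $\Exp(\alpha)$ time. Let $Q(y)$ be the expected number of jobs present with age at least $y$, and let $q=-Q'$ be the density of ages. Whittle's compensation for passivity merely shifts $c$ by a constant, so the cost of any policy is linear in $q$ (Lemma~\ref{lem:cost}). A policy that serves only above age $b$ is extremal in two ways.
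\begin{itemize}
\item \emph{Below $b$, it maximizes $q$}, because it removes no young job (Lemma~\ref{lem:young}).
\item \emph{Above $b$, it minimizes $Q-q/\beta$} (Lemma~\ref{lem:old}). Jobs reach age $y$ at discounted rate $q(y)$. Each one raises the number of jobs above that age for at least a busy period, whose expected discounted length is $(1-\gamma)/\alpha=1/\beta$.
\end{itemize}
One integration by parts expresses the cost through these two quantities. The coefficients have the right signs when $b$ is the age at which~\eqref{eq:index} reaches the compensation.

Our contribution is this proof; the model and the formula are due to~\cite{li}. The proof covers every compensation and every initial state, and it does not even need the value of $\gamma$. It also allows history-dependent policies and non-smooth holding costs. We assume only that $c$ is non-decreasing and $\E{c(X)}<\infty$, which follows from the standing assumptions of~\cite{li} (Appendix~\ref{app:finite}).

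\section{The Single-Arm Bandit Problem}\label{sec:model}

This section sets up the bandit of~\cite[Section~4.1]{li}. Fix $\lambda,\mu,\alpha>0$ and a non-decreasing function $c:[0,\infty)\to\mathbb{R}$. With $X$ as in~\eqref{eq:beta}, we assume throughout that
\begin{equation}\label{eq:finite}
\E{c(X)}<\infty.
\end{equation}
Stability is not needed for the discounted problem; we read $e^{-\alpha B}$ as $0$ if $B=\infty$.

\begin{itemize}
\item \emph{Randomness.} The \emph{gaps} $D_1,D_2,\dots$ are i.i.d.\ $\Exp(\lambda)$, with $S_0:=0$ and $S_n:=D_1+\dots+D_n$. The \emph{clock} $N$ is an independent Poisson process of rate $\mu$, and we call its jumps \emph{rings}.

\item \emph{State and action.} The action $a(t)$ is $1$ (active) or $0$ (passive). The state starts at $x\in\mathbb{R}$, grows at rate one, and drops by the next gap whenever the clock rings while the arm is active:
\[
M(t):=\int_{(0,t]}a\,dN,\qquad T(t):=x+t-S_{M(t)}.
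\]

\item \emph{Policies.} A policy is a measurable rule that chooses $a(t)$ from the history of $(T,N)$ before time $t$, and possibly from an independent random seed. It must be passive when $T(t-)\le0$. The policies of~\cite{li} are those that look only at the current state.

\item \emph{Cost.} Let $r(s):=c(s)+\lambda\int_0^s c(y)\,dy$ for $s\ge0$, and $r(s):=0$ for $s<0$. As in~\cite{li}, this is the expected holding cost of one job of age $s$ together with younger jobs whose ages form a rate-$\lambda$ Poisson process on $[0,s]$. Given a \emph{compensation} $\ell\in\mathbb{R}$, we minimize
\[
\cost:=\E{\int_0^\infty e^{-\alpha t}\Big(\alpha\, r(T(t))-\ell\,(1-a(t))\Big)\,dt}\in(-\infty,\infty].
\]
\end{itemize}

In continuous time, an action taken at a single instant has no effect. Actions are therefore compared over a short interval, to first order in its length, as in~\cite[Appendix~E]{li}.

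\begin{definition}[Passive set]\label{def:passive}
Let $V(x)$ be the infimum of $\cost$ from state $x$, and let $V_\delta(x)$ be the infimum over policies that are passive up to time $\delta$. The set $\Pi(\ell)$ of states where passivity is optimal consists of all $x\le0$, and all $x>0$ with $V_\delta(x)-V(x)=o(\delta)$ as $\delta\downarrow0$.\footnote{One could instead require $V_\delta(x)=V(x)$ for all small $\delta$. Theorem~\ref{thm:main} and its proof hold unchanged under that convention.}
\end{definition}

\begin{definition}[Indexability and the Whittle Index]
The arm is indexable if $\Pi(\ell_1)\subseteq\Pi(\ell_2)$ whenever $\ell_1<\ell_2$. The Whittle Index of a state $x>0$ is $W(x,\alpha):=\inf\{\ell: x\in\Pi(\ell)\}$.
\end{definition}

\begin{definition}[Threshold policy]
For $b\in[0,\infty]$, the policy $\thr(b)$ is active exactly when $T(t-)>b$. A star marks a quantity computed under this policy.
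\end{definition}

\section{Translation to a Density of Ages}

In this section we put the jobs back into the bandit (Section~\ref{sec:notation}) and write the cost of an arbitrary policy in terms of their ages (Section~\ref{sec:cost}). The initial state $x$ is fixed.

\subsection{Notation}\label{sec:notation}

Number the jobs $n=0,1,2,\dots$, and give job $n$ the age $x+t-S_n$ at time $t$. Job $n$ is \emph{unfinished} if $M(t)\le n$, and \emph{present} if it is unfinished and its age is non-negative. Thus $T(t)$ is the age of the oldest unfinished job. A policy first sees $D_{n+1}$ when job $n$ finishes, which gives the following property.
\begin{quote}
(P)\quad The event $\{M(t)\le n\}$ is determined by $D_1,\dots,D_n$, the seed, and the clock on $[0,t]$.
\end{quote}

For $y\ge0$, let $\Lambda_y(t)$ be the number of jobs, finished or not, with age at least $y$ at time $t$. It does not depend on the policy. The number of these jobs that are unfinished is
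\[
K_y(t):=\big(\Lambda_y(t)-M(t)\big)^+.
\]
Job $n$ reaches age $y$ at time $\sigma_n:=y-x+S_n$. The indicator $I_n:=\one{\sigma_n>0,\ M(\sigma_n)\le n}$ records whether this happens after time $0$ with the job still unfinished. We suppress the dependence of $\sigma_n$ and $I_n$ on $y$. Finally, let $\tau\sim\Exp(\alpha)$ be independent of everything else. Table~\ref{tab:notation} defines the five functions of $y\ge0$ used in the proof.

\begin{table}[h]
\centering
\caption{Notation. The first three functions depend on the policy, and the last two do not.}
\label{tab:notation}
\begin{tabular}{lll}
\toprule
Notation & Definition & Meaning\\
\midrule
$Q(y)$ & $\E{K_y(\tau)}$ & mean number of jobs present with age at least $y$\\
$q(y)$ & $\alpha\sum_{n}\E{I_ne^{-\alpha\sigma_n}}$ & discounted rate at which jobs reach age $y$\\
$H(y)$ & $Q(y)-q(y)/\beta$ & excess over one busy period per such job\\
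$g(y)$ & $c(y)-\ell/\mu$ & shifted holding cost\\
$w(y)$ & $\E{g(y+X)}$ & shifted holding cost, $X$ time units later\\
\bottomrule
\end{tabular}
\end{table}

Since $S_1,S_2,\dots$ are the points of a Poisson process, $q(y)\le\alpha+\lambda$ and $Q(y)\le\E{\Lambda_0(\tau)}<\infty$.

\subsection{The cost of a policy}\label{sec:cost}

Intuitively, a unit of active time forfeits $\ell$ and finishes $\mu$ jobs on average. The compensation is thus a fee of $\ell/\mu$ on each finished job or, up to a constant, a rebate of $\ell/\mu$ on each job still present.

\begin{lemma}[Cost as an integral over ages]\label{lem:cost}
There is a finite constant $C$, not depending on the policy, such that every policy satisfies
\[
Q(y)=\int_y^\infty q(z)\,dz\qquad\text{and}\qquad \cost=C+\int_0^\infty g(y)\,q(y)\,dy.
\]
\end{lemma}

\begin{proof}
Let $h$ be measurable and bounded below. Integrate over the value $t$ of $\tau$, and substitute $y=x+t-S_n$ in the term of job $n$. This gives
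\begin{equation}\label{eq:density}
\E{\sum_{n\text{ present at }\tau}h(x+\tau-S_n)}=\int_0^\infty h(y)\,q(y)\,dy.
\end{equation}
Taking $h$ to be the indicator of $[y,\infty)$ proves the first claim.

By (P), the gaps $D_{n+1},D_{n+2},\dots$ are independent of $S_n$ and of the event $\{M(t)=n\}$. So, given $T(t)$, the ages of the other unfinished jobs form a rate-$\lambda$ Poisson process below $T(t)$. (This is the observation behind the bandit model of~\cite{li}.) With $h=c$, the left side of~\eqref{eq:density} is therefore $\E{r(T(\tau))}$, which is the holding part of $\cost$.

The action is predictable and the clock has rate $\mu$, so
\[
\mu\,\E{\int_0^\infty e^{-\alpha t}a(t)\,dt}=\mu\,\E{\int_0^\tau a(t)\,dt}=\E{M(\tau)}=\E{\Lambda_0(\tau)}-\int_0^\infty q(y)\,dy.
\]
The last step holds because each job that has arrived is either finished or present. The second claim follows, with $C=\frac{\ell}{\mu}\E{\Lambda_0(\tau)}-\frac{\ell}{\alpha}$.
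\end{proof}

\section{Derivation of the Whittle Index}

Section~\ref{sec:extremal} proves the two extremal properties of a threshold policy; neither involves $c$ or $\ell$. Section~\ref{sec:optimal} combines them to find an optimal policy, and Section~\ref{sec:index} reads off the index.

\subsection{Young jobs and old jobs}\label{sec:extremal}

Fix a threshold $b$ and an arbitrary competing policy, run on the same gaps and the same clock.

\begin{lemma}[Young jobs]\label{lem:young}
For $0\le y<b$ we have $q(y)\le q^*(y)$. Moreover, $q(0)=q^*(0)$.
\end{lemma}

\begin{proof}
$\thr(b)$ finishes no job by age $y$, so $I_n^*=\one{\sigma_n>0}\ge I_n$. At $y=0$, every policy has $I_n=\one{\sigma_n>0}$.
\end{proof}

The next lemma is the heart of the proof. Its second sentence is needed only to show that passivity can be strictly worse. Put $\nu:=\alpha+\lambda+\mu$ and $p(\delta):=\alpha\mu\,\nu^{-2}(1-e^{-\nu\delta})$.

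\begin{lemma}[Old jobs]\label{lem:old}
For $y\ge b$ we have $H(y)\ge H^*(y)\ge0$, and $H^*(y)=0$ if also $y>x$. If $b\le y<x$ and the policy is passive up to time $\delta$, then $H(y)\ge H^*(y)+p(\delta)$.
\end{lemma}

\begin{proof}
Write $K:=K_y$, and let $U:=\Lambda_y-N$ be the walk that steps down at \emph{every} ring. Then $K(0)=U(0)$ and $K\ge U^+$. Almost surely, $K$ moves by unit steps, and it steps up exactly at the times $\sigma_n$ with $I_n=1$. While $K$ is positive, it makes all the upward steps of $U$ and some of the downward steps. Under $\thr(b)$ it makes all of them, because the oldest job is then above age $y\ge b$.

\emph{Step 1: match the steps of $K$.} When $I_n=1$, let $L_n\le\infty$ be the time from $\sigma_n$ until $K$ first falls below $K(\sigma_n)$, that is, until this upward step is undone. The upward steps not yet undone at time $t$ are the last steps to each of the levels $j$ with $\min_{[0,t]}K<j\le K(t)$. Hence
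\[
K(t)=\min_{[0,t]}K+\sum_n I_n\one{\sigma_n\le t<\sigma_n+L_n}.
\]
Setting $t=\tau$ and taking expectations,
\begin{equation}\label{eq:match}
Q(y)=\E{\min_{[0,\tau]}K}+\sum_n\E{I_ne^{-\alpha\sigma_n}\big(1-e^{-\alpha L_n}\big)}.
\end{equation}

\emph{Step 2: each step lasts at least a busy period.} When $\sigma_n>0$, let $B_n$ be the time from $\sigma_n$ until $U$ first falls below $U(\sigma_n)$. If $I_n=1$, comparing the steps of $K$ and $U$ gives $L_n\ge B_n$, with equality under $\thr(b)$.

Condition on $D_1,\dots,D_n$ and the seed, which fixes $\sigma_n$. By (P), $I_n$ is now a function of the clock up to $\sigma_n$. The steps of $U$ after $\sigma_n$ come from $D_{n+1},D_{n+2},\dots$ and the later rings. They are independent of $I_n$, and go up at rate $\lambda$ and down at rate $\mu$. So $B_n$ is conditionally an M/M/1 busy period, independent of $I_n$. The sum in~\eqref{eq:match} is therefore at least $(1-\gamma)q(y)/\alpha=q(y)/\beta$, with equality under $\thr(b)$.

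Under $\thr(b)$, we also have $K=U$ until both reach zero. Altogether,
\begin{equation}\label{eq:key}
H(y)\ \ge\ \E{\min_{[0,\tau]}K}\ \ge\ \E{\min_{[0,\tau]}U^+}\ =\ H^*(y).
\end{equation}
If $y>x$, then $U(0)=0$, and so $H^*(y)=0$.

\emph{Step 3: an initial pause.} Let $y<x$. Then $U(0)\ge1$, and after time $0$ the jumps of $\Lambda_y$ form a rate-$\lambda$ Poisson process. Consider the event that $U$ makes exactly one step before $\tau$, and that this step is a ring in $(0,\delta]$. Its probability is $\frac{\mu}{\nu}(1-e^{-\nu\delta})\cdot\frac{\alpha}{\nu}=p(\delta)$. On this event, a policy that is passive up to time $\delta$ misses the ring, so the two minima in~\eqref{eq:key} differ by one.
\end{proof}

\subsection{The optimal threshold}\label{sec:optimal}

By~\eqref{eq:finite}, the function $w(y)=\beta e^{\beta y}\int_y^\infty g(z)e^{-\beta z}dz$ is finite and locally absolutely continuous on $[0,\infty)$. Since $g$ is non-decreasing, $w\ge g$. Differentiating gives, almost everywhere,
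\begin{equation}\label{eq:w}
w'=\beta(w-g)\ge0.
\end{equation}

\begin{lemma}[Integration by parts]\label{lem:parts}
For every policy and every $b\in[0,\infty)$,
\[
\int_b^\infty g\,q\,dy=w(b)Q(b)+\int_b^\infty w'H\,dy,
\]
where both sides may be $+\infty$.
\end{lemma}

\begin{proof}
From $Q'=-q$ and~\eqref{eq:w}, we get $(wQ)'=w'H-gq$. If $c$ is bounded, then $wQ$ vanishes at infinity, and integrating proves the claim. In general, apply this to $\min(c,m)$ and let $m\to\infty$. The corresponding functions $g$, $w$ and $w'(y)=\beta\,\E{g(y+X)-g(y)}$ all increase to their limits. Since $q\ge0$ and, by Lemma~\ref{lem:old}, $H\ge0$, monotone convergence applies.
\end{proof}

\begin{lemma}[Threshold optimality]\label{lem:optimal}
Let $b:=\inf\{y\ge0:w(y)\ge0\}$, with $\inf\emptyset=\infty$. From every initial state $x$, the policy $\thr(b)$ has finite cost and is optimal. If $x>0$ and $w(x)>0$, then $V_\delta(x)\ge V(x)+p(\delta)\,w(x)$ for all $\delta>0$.
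\end{lemma}

\begin{proof}
On $[0,b)$ we have $g(0)\le g\le w<0$. So $\int_0^b gq\,dy$ is finite, and by Lemma~\ref{lem:young} it is minimized by $\thr(b)$. In view of Lemma~\ref{lem:cost}, this settles the case $b=\infty$.

If $b<\infty$, Lemmas~\ref{lem:cost} and~\ref{lem:parts} give
\begin{equation}\label{eq:final}
\cost=\Big(C+\frac{w(b)q(b)}{\beta}\Big)+\int_0^b g\,q\,dy+w(b)H(b)+\int_b^\infty w'H\,dy.
\end{equation}
The term in parentheses does not depend on the policy: either $w(b)=0$, or $b=0$ and Lemma~\ref{lem:young} applies. Since $w(b)\ge0$ and $w'\ge0$, Lemma~\ref{lem:old} shows that $\thr(b)$ minimizes the last two terms as well. Its cost is finite because $H^*$ is bounded on $[b,\infty)$ and vanishes there beyond $x$.

Finally, suppose that $x>0$ and $w(x)>0$, so that $b<x$ by continuity. By Lemma~\ref{lem:old}, a policy that is passive up to time $\delta$ has $H\ge H^*+p(\delta)$ on $[b,x)$. Its last two terms in~\eqref{eq:final} thus exceed those of $\thr(b)$ by at least $p(\delta)\big(w(b)+\int_b^x w'\,dy\big)=p(\delta)\,w(x)$.
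\end{proof}

\subsection{Indexability and the Whittle Index}\label{sec:index}

\begin{theorem}[Indexability; Theorem 2 of~\cite{li}]\label{thm:main}
Let $\lambda,\mu,\alpha>0$ and $X\sim\Exp\big(\frac{\alpha}{1-\gamma}\big)$, and let $c$ be non-decreasing with $\E{c(X)}<\infty$. Then the bandit of Section~\ref{sec:model} is indexable, and
\[
W(x,\alpha)=\mu\,\E{c(x+X)}\qquad\text{for every }x>0.
\]
\end{theorem}

\begin{proof}
Fix $x>0$ and put $\ell_x:=\mu\,\E{c(x+X)}$, so that $w(x)=(\ell_x-\ell)/\mu$. We apply Lemma~\ref{lem:optimal}.

If $\ell>\ell_x$, then $w(x)<0$, so $x<b$. The optimal policy $\thr(b)$ is passive up to time $b-x$. Hence $V_\delta(x)=V(x)$ for small $\delta$, and $x\in\Pi(\ell)$.

If $\ell<\ell_x$, then $w(x)>0$. Since $p(\delta)/\delta\to\alpha\mu/\nu>0$, the difference $V_\delta(x)-V(x)$ is not $o(\delta)$, and $x\notin\Pi(\ell)$.

Thus $\{\ell:x\in\Pi(\ell)\}$ is a half-line extending to the right from $\ell_x$. Non-positive states lie in every $\Pi(\ell)$, so both claims follow.
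\end{proof}

Letting the discount vanish recovers the scheduling rule of~\cite{li}.

\begin{corollary}[Corollary 1 of~\cite{li}]
Let $\lambda<\mu$ and $X_0\sim\Exp(\mu-\lambda)$, and let $c$ be non-decreasing with $\E{c(X_0)}<\infty$. Then $\lim_{\alpha\downarrow0}W(x,\alpha)=\mu\,\E{c(x+X_0)}$ for every $x>0$.
\end{corollary}

\begin{proof}
As $\alpha\downarrow0$, the mean $1/\beta=\E{\int_0^Be^{-\alpha t}dt}$ increases to $\E{B}=1/(\mu-\lambda)$. Take $X=(\mu-\lambda)X_0/\beta$, which increases to $X_0$. Then~\eqref{eq:finite} holds for every $\alpha$. Since $c$ is almost surely continuous at $x+X_0$, monotone convergence gives the limit.
\end{proof}

\section{Discussion on the Assumptions}

The proof never differentiates $c$, so deadlines need no smoothing. For example, $c(y)=\one{y\ge d}$ has index $\mu e^{-\beta(d-x)^+}$. Poisson arrivals and exponential sizes, on the other hand, are used throughout, and we make no claim without them.

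Theorem~\ref{thm:main} concerns a single arm. It does not say that serving the class with the largest index is optimal in the multi-class queue, and~\cite[Section~6]{li} gives an example in which it is not.

\section{Conclusion}

We have reproved the indexability theorem of~\cite{li} by comparing sample paths. A threshold policy keeps as many young jobs as possible, and it clears each increase in the number of old jobs in exactly one busy period. The comparison also explains the formula: the mean of the look-ahead time $X$ is the expected discounted length of that busy period.

\begin{thebibliography}{99}
\small

\bibitem{aalto24}
S.~Aalto. Whittle index approach to the multi-class queueing systems with convex holding costs and IHR service times. \emph{Mathematical Methods of Operations Research}, 100(3):603--634, 2024.

\bibitem{aalto26}
S.~Aalto. Dynamic scheduling with convex delay costs revisited. \emph{Queueing Systems}, 110(1):2, 2026.

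\bibitem{bnm}
D.~Bertsimas and J.~Ni\~no-Mora. Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems. \emph{Mathematics of Operations Research}, 21(2), 1996.

\bibitem{look}
K.~Gurushankar, Z.~Li, M.~Harchol-Balter, and A.~Scheller-Wolf. LookAhead: The optimal non-decreasing index policy for a time-varying holding cost problem. arXiv:2601.08960, 2026.

\bibitem{mor}
M.~Harchol-Balter. \emph{Performance Modeling and Design of Computer Systems: Queueing Theory in Action}. Cambridge University Press, 2013.

\bibitem{harrison}
J.~M. Harrison. Dynamic scheduling of a multiclass queue: Discount optimality. \emph{Operations Research}, 23(2), 1975.

\bibitem{li}
Z.~Li, K.~Gurushankar, M.~Harchol-Balter, and A.~Scheller-Wolf. Improving upon the generalized $c\mu$ rule: a Whittle approach. arXiv:2504.10622, April 2025. Journal version: \emph{Operations Research}, doi:10.1287/opre.2025.1987.

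\bibitem{nm}
J.~Ni\~no-Mora. Threshold-indexability of restless bandits with real interval state spaces: a performance-metric verification framework and long-run average analysis. arXiv:2607.22557, 2026.

\bibitem{shalmon}
M.~Shalmon. Analysis of the GI/GI/1 queue and its variations via the LCFS preemptive resume discipline and its random walk interpretation. \emph{Probability in the Engineering and Informational Sciences}, 2, 1988.

\bibitem{vm}
J.~A. Van Mieghem. Dynamic scheduling with convex delay costs: The generalized $c\mu$ rule. \emph{Annals of Applied Probability}, 5(3), 1995.

\bibitem{whittle}
P.~Whittle. Restless bandits: Activity allocation in a changing world. \emph{Journal of Applied Probability}, 25A:287--298, 1988.

\end{thebibliography}

\appendix

\section{Proof that the index is finite}\label{app:finite}

In place of~\eqref{eq:finite}, \cite{li} assumes that some policy has finite long-run average cost in the multi-class queue. We check that this implies our assumption, by the same comparison as in their Lemma~4.15. We use two standard facts about a stable M/M/1 queue~\cite{mor}: the mean busy period is $1/(\mu-\lambda)$, and the stationary first-come-first-served response time is $\Exp(\mu-\lambda)$.

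\begin{lemma}
Suppose that holding costs are non-negative and non-decreasing, and that some policy for the multi-class queue has finite long-run average cost. Then each class with $\lambda<\mu$ satisfies $\E{c(X_0)}<\infty$ for $X_0\sim\Exp(\mu-\lambda)$, and hence satisfies~\eqref{eq:finite} for every $\alpha>0$.
\end{lemma}

\begin{proof}
Generate the completions of the class by a rate-$\mu$ clock, each ring finishing the job of that class in service, if there is one. Feed the same arrivals and rings to a dedicated first-come-first-served server that never idles while a job is present. By induction over arrivals and rings, the dedicated queue never holds more jobs of the class than the original system. The jobs it holds are also the youngest possible ones, so its cost rate is never larger. Its long-run average cost,
\[
\lambda\,\E{\int_0^{X_0}c(y)\,dy}=\frac{\lambda}{\mu-\lambda}\,\E{c(X_0)},
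\]
is therefore finite. Finally, $1/\beta\le\E{B}=1/(\mu-\lambda)$, so $X$ is stochastically smaller than $X_0$.
\end{proof}

\end{document}
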